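\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb E}
\newcommand{\Pw}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\CP}{CP}

\title{No Bayesian Outcome Model Is Cluster-Robust for Difference-in-Differences with Discrete Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian outcome regression for difference-in-differences places a prior on the law of control outcomes given covariates and averages the imputed effects with the Bayesian bootstrap. We ask whether some prior and likelihood make it cluster-robust when parallel trends is assumed only given a unit's own covariates. The answer is no for non-constant covariates and outcomes with finitely many values, treatment assigned by cluster, and clusters of any fixed size $M\ge2$. For every sequence of priors on exchangeable conditional laws, and at almost every distribution, the lower limit of the coverage of the $95\%$ credible interval is at most $2\Phi(2.03\sqrt{\bar v/v_0})-1$. Here $v_0$ is the cluster-robust variance, and $\bar v$ treats the control units as independent with the largest variance their range allows. The worst-case limiting coverage is thus below $85\%$ for $M=2$ and below $48\%$ for $M=10$. For two-valued outcomes, simply ignoring the dependence attains the bound with $1.96$ in place of $2.03$. For real-valued outcomes and Gaussian process priors, under smoothness conditions, we find the exact limiting coverage of the procedure of Breunig, Liu and Yu. It is generally incorrect under clustering or heteroskedasticity. Passing the bootstrap weights through the regression restores the Bernstein--von Mises theorem.
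\end{abstract}

{\small\noindent\textsc{Keywords}: Difference-in-differences, clustered data, misspecified likelihood, credible intervals, Bernstein--von Mises theorem, impossibility theorem.}

\section{Introduction}

Clustered standard errors are routine in difference-in-differences (DiD) studies, because ignoring dependence within groups can greatly overstate precision \citep{moulton,bdm}. The frequentist method asks for little. Clusters must be independent, and trends must be parallel given a unit's own covariates. Nothing is assumed about the joint behavior of the units in a cluster \citep{lz,cs}.

\citet{bly} propose a Bayesian approach to the average treatment effect on the treated (ATT). Their outcome regression combines a posterior for the control outcomes given covariates with an independent Dirichlet process posterior for everything else. They conjecture that its Bernstein--von Mises (BvM) theorem survives misspecification of the Gaussian likelihood. They also propose a version for clustered data, supported by a contraction rate and by simulations. It is natural to expect that, should coverage fail, a better likelihood would restore it: a random effect, a copula, or an unrestricted model of the joint outcomes.

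Our main result is that no likelihood does so. We prove this where a flexible model should have the easiest task. Covariates and outcomes take finitely many values (at least two each), clusters have a fixed size $M\ge2$, and whole clusters are treated. The prior is an arbitrary distribution on exchangeable laws of a control cluster's outcomes given its covariates, and it may change with the sample size. At Lebesgue-almost every distribution of the data, the coverage of the $95\%$ credible interval has lower limit at most
\begin{equation}\label{eq:intro}
2\Phi\big(2.03\sqrt{\bar v/v_0}\big)-1 .
\end{equation}
Here $v_0$ is the cluster-robust variance. For two-valued outcomes, $\bar v$ is the variance obtained by treating the control units as independent, and a likelihood that ignores the clustering attains \eqref{eq:intro} with $1.96$ in place of $2.03$. In this sense no modelling of the dependence gains more than $1.7$ percentage points of coverage. It can lose much more. If a fixed prior allows correlation between units with different covariates, its average coverage tends to zero on an open set of distributions.

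The proof compares the spread of a posterior with its response to one more observation. We average this comparison over all data sets and sum by parts, which removes the need for any regularity of the prior. A weighted covariance inequality then converts it into a bound on the length of credible intervals.

We then consider real-valued outcomes and Gaussian process (GP) priors. Under smoothness conditions we derive the limit of the posterior of \citet{bly}. With independent units, their conjecture holds exactly when one moment equality is satisfied, and heteroskedasticity generally violates it. With clusters, two covariance terms are missing from the posterior variance. These terms happen to cancel in their simulation design. Finally, we show that using the same cluster weights in the regression and in the average gives a valid procedure. With Mat\'ern kernels and $p$ covariates whose density is bounded above and below, it suffices that the smoothness indices of the trend and the propensity score satisfy $s_m+s_\pi>p$.

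That a misspecified posterior can have the wrong variance is well known \citep{kvdv,muller}. Under heteroskedasticity in linear regression, a flexible conditional likelihood can repair it \citep{norets}. The closest antecedents of our main theorem concern point estimation. \citet{pa} show that estimating equations with a non-diagonal working covariance can be inconsistent for a marginal regression, and \citet{gmt} characterize the smooth pseudo-likelihoods that are consistent for a conditional mean. Neither bounds the coverage of credible intervals over all priors, and we know of no earlier result that does so for clustered data. The obstruction differs from that of \citet{rr}, which needs a rich class of propensity scores. Ours occurs with a single binary covariate.

That covariates are not ancillary under misspecification is stressed by \citet{buja}, and \citet{srl} obtain a Bayesian sandwich variance by modelling them. Other work corrects the posterior after fitting it \citep{yiu,luoji}, and \citet{liu} develop calibrated Bayesian inference for cluster-randomized trials. Our theorem shows that some step outside the outcome model is necessary in our setting. The remedy we analyze is a weighted likelihood bootstrap \citep{nr,ci}. Its analysis uses familiar tools, and we regard it as a complement to the main theorem.

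Section \ref{sec:setup} describes the model and the Bayesian procedures. Section \ref{sec:main} contains the results for arbitrary priors, and Section \ref{sec:gp} those for GP priors. Appendix \ref{app:main} proves the theorems. Appendix \ref{app:low} gives primitive conditions, and Appendix \ref{app:aux} contains two auxiliary lemmas.

\section{Setup and Implementation}\label{sec:setup}

\subsection{Setup}

We observe $J$ independent and identically distributed clusters, each with $M$ exchangeable units. For unit $k$ of cluster $j$ we record the change $\Delta Y_{jk}$ in its outcome between two periods, a treatment indicator $D_{jk}$ and covariates $X_{jk}$. For a generic unit, let
\[
m_0(x)=\E_0[\Delta Y\mid D=0,X=x],\qquad \pi_0(x)=P_0(D=1\mid X=x),
\]
and put $\bar\pi=P_0(D=1)$ and $\omega_0=\pi_0/(1-\pi_0)$.

\begin{assumption}\label{as:id}
(i) There is no anticipation, and the untreated change satisfies $\E_0[\Delta Y(0)\mid D=1,X]=m_0(X)$. (ii) $\bar\pi\ge\epsilon$ and $\pi_0\le1-\epsilon$ for some $\epsilon>0$. (iii) $\E_0[|\Delta Y|^3\mid D,X]$ is bounded.
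\end{assumption}

Part (i) conditions on the unit's own covariates, as in \citet{bly}. It allows a cluster's shock to be correlated with the composition of the cluster, and it does not restrict the law of the observed data. The ATT is
\[
\tau_0=\E_0[\Delta Y-m_0(X)\mid D=1].
\]
Define
\begin{align*}
\psi^1_j&=\frac1{M\bar\pi}\sum_{k}D_{jk}\{\Delta Y_{jk}-m_0(X_{jk})-\tau_0\},\\
\psi^0_j&=\frac1{M\bar\pi}\sum_{k}(1-D_{jk})\,\omega_0(X_{jk})\{\Delta Y_{jk}-m_0(X_{jk})\}.
\end{align*}
The usual DiD estimators satisfy
\begin{equation}\label{eq:lin}
\widehat\tau=\tau_0+\frac1J\sum_j(\psi_j^1-\psi_j^0)+o_{P_0}(J^{-1/2}),
\end{equation}
and cluster-robust standard errors estimate $v_0=\E_0(\psi^1_j-\psi^0_j)^2$. If the control errors were instead uncorrelated with all other errors and had variance $\sigma^2(X)$, the variance would be
\begin{equation}\label{eq:vind}
v(\sigma^2)=\E_0(\psi_j^1)^2+\frac{\E_0[(1-D)\,\omega_0^2(X)\,\sigma^2(X)]}{M\bar\pi^2}.
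\end{equation}

\subsection{A Bayesian Framework}

An \emph{outcome model} $q$ is a law for the outcomes of the control units in a cluster, given the covariates. A prior on $q$ is updated with the conditional likelihood of the control outcomes. For a posterior draw $q$, let $m_{q,jk}$ be the mean outcome that $q$ assigns to unit $(j,k)$ as a control. The corresponding draw of the ATT is
\begin{equation}\label{eq:draw}
\tau_q=\frac{\sum_jw_j\sum_kD_{jk}(\Delta Y_{jk}-m_{q,jk})}{\sum_jw_j\sum_kD_{jk}},
\end{equation}
where the $w_j$ are standard exponential variables, independent of each other and of everything else. They generate the Bayesian bootstrap over clusters \citep{rubin}. The credible interval $\mathcal I_J(\alpha)$ runs from the $\alpha/2$ quantile to the $1-\alpha/2$ quantile of the posterior of $\tau_q$.

Algorithm 3 of \citet{bly} is the case in which the outcomes are independent $N(m(X_{jk}),\sigma^2)$ variables and $m$ has a GP prior. For $M=1$ it is the Gaussian case of their Algorithm 1.

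We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and we put $\Psi=2\Phi-1$ and $u_\alpha=\Phi^{-1}(1-\alpha/2)$.

\section{Theory for Arbitrary Outcome Models}\label{sec:main}

\subsection{Assumptions}

\begin{assumption}[Discrete Data]\label{as:finite}
The covariate and the differenced outcome take values in finite sets $\mathcal X$ and $\mathcal Y\subset\R$, each with at least two elements. The cluster size $M\ge2$ and the treated share $\bar\pi\in(0,1)$ are fixed. All units of a cluster have the same treatment status.
\end{assumption}

The \emph{type} $z\in\mathcal Z$ of a cluster is the unordered list of its $M$ pairs $(X,\Delta Y)$. Its \emph{composition} $c=c(z)\in\mathcal C$ is the unordered list of its covariates, and we write $z\in c$ if $c(z)=c$. Let $n_x$ be the number of units with covariate $x$, let $S_x$ be the sum of their outcomes, and let $S=\sum_xS_x$.

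The data are governed by the law $P$ of the type of a control cluster and the law $\widetilde P$ of the type of a treated cluster. Both range over the open probability simplex $\mathcal S$ on $\mathcal Z$. Integrals over $\mathcal S^2$, and the words ``almost every'', refer to Lebesgue measure. At every $(P,\widetilde P)\in\mathcal S^2$, imputation by control means within covariate cells satisfies \eqref{eq:lin}, and its cluster-robust confidence interval is asymptotically exact.

An outcome model is now a vector $q=(q_z)_{z\in\mathcal Z}$ of nonnegative numbers with $\sum_{z\in c}q_z=1$ for every $c$. A control cluster of type $z$ contributes $q_z$ to the likelihood. For a treated cluster with composition $c$, the imputations in \eqref{eq:draw} have average
\[
\mu_q(c)=\frac1M\sum_{z\in c}q_zS(z).
\]

\begin{assumption}[Prior]\label{as:prior}
For each $J$, $\Pi_J$ is a nonrandom probability distribution on outcome models, and $\Pi_J(q_z>0\text{ for all }z)>0$.
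\end{assumption}

The last condition only says that the posterior exists once every type has been observed. Any dependence between outcomes is allowed, as is any effect of one unit's covariates on another's outcome. The prior need not have a density.

\subsection{A Coverage Bound for Every Prior}

Let $\CP_J(P,\widetilde P)$ be the probability that $\mathcal I_J(\alpha)$ contains $\tau_0$. The largest variance of a $\mathcal Y$-valued variable with mean $m_0(x)$ is
\[
\bar\sigma^2(x)=\{\max\mathcal Y-m_0(x)\}\{m_0(x)-\min\mathcal Y\}.
\]
It is the actual conditional variance if $\mathcal Y$ has two elements. Put $\bar v=v(\bar\sigma^2)$. Let $\kappa_\alpha$ be the unique positive solution of
\begin{equation}\label{eq:kappa}
\frac{\varphi(\kappa)}{\kappa\,\Psi(\kappa)}=\frac{\alpha}{2(1-\alpha)}.
\end{equation}
For $\alpha=0.05$ one finds $2.02<\kappa_\alpha<2.03$.

\begin{theorem}\label{thm:main}
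Let Assumptions \ref{as:id}--\ref{as:prior} hold, and let $\alpha\in(0,1)$. For every Borel set $\mathcal B\subset\mathcal S^2$,
\[
\limsup_{J\to\infty}\int_{\mathcal B}\CP_J\le\int_{\mathcal B}\Psi\big(\kappa_\alpha\sqrt{\bar v/v_0}\big).
\]
In particular, $\liminf_J\CP_J(P,\widetilde P)\le\Psi(\kappa_\alpha\sqrt{\bar v/v_0})$ for almost every $(P,\widetilde P)$.
\end{theorem}

The ratio $v_0/\bar v$ can be arbitrarily close to $M$, which gives the following consequence.

\begin{corollary}\label{cor:worst}
Let Assumptions \ref{as:id}--\ref{as:prior} hold. For every $\varepsilon>0$ there is a nonempty open subset of $\mathcal S^2$, not depending on the priors, on which $\liminf_J\CP_J\le\Psi(\kappa_\alpha/\sqrt M)+\varepsilon$ almost everywhere. Moreover,
\[
\limsup_{J\to\infty}\ \inf_{(P,\widetilde P)\in\mathcal S^2}\CP_J(P,\widetilde P)\le\Psi(\kappa_\alpha/\sqrt M).
\]
\end{corollary}

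For nominal coverage $0.95$, the last bound is below $0.85$ for $M=2$, below $0.48$ for $M=10$ and below $0.17$ for $M=100$.

\begin{remark}[Sharpness]
Let $\mathcal Y$ have two elements. Model the control outcomes as independent Bernoulli variables, with independent uniform priors on the cell probabilities. The normal approximation to the beta posteriors gives $\CP_J\to\Psi(u_\alpha\sqrt{\bar v/v_0})$ on all of $\mathcal S^2$. For every $t>0$,
\[
\Psi(\kappa_\alpha t)-\Psi(u_\alpha t)\le2\varphi(1)\log(\kappa_\alpha/u_\alpha),
\]
which is below $0.017$ for $\alpha=0.05$. We do not know whether $\kappa_\alpha$ can be replaced by $u_\alpha$ in Theorem \ref{thm:main}.
\end{remark}

\begin{remark}[Idea of the Proof]
Suppose that one more control outcome will be observed at $x$. The posterior variance of the trend at $x$ equals the predictive covariance between that outcome and the updated posterior mean. Since the model conditions on covariates, we may let the new outcome arrive in a cluster where no other unit has covariate $x$. A consistent posterior mean must, on average, respond as the pooled cell mean does. The cell mean gives the new outcome a weight of one over the number of control \emph{units} at $x$. The posterior variance is therefore at most $\bar\sigma^2(x)$ divided by this number, however strong the dependence is.
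\end{remark}

The next result shows what happens to a prior that allows for correlation.

\begin{theorem}\label{thm:zero}
Let Assumptions \ref{as:id}--\ref{as:prior} hold with a prior that does not depend on $J$. Suppose that its support contains a model $q^\circ$ with positive entries such that $\Cov_{q^\circ}(S_x,S_{x'}\mid c)\ne0$ for some $c$ and some $x\ne x'$. Then every $P^\circ\in\mathcal S$ with conditional law $q^\circ$ has a neighborhood $\mathcal V$ such that $\int_{\mathcal V\times\mathcal S}\CP_J\to0$.
\end{theorem}

This covers random-intercept models and every prior with full support. It extends the warning of \citet{pa} from estimating equations to arbitrary fixed priors.

\begin{remark}[Scope]
If $M=1$, or if there is no covariate, a Dirichlet prior on $q$ gives nominal coverage. The failure comes from combining clusters with covariate adjustment. It also applies to a procedure designed for continuous covariates whenever the covariates are in fact discrete.

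Three limits should be noted. First, the likelihood must be a probability law on the finite outcome set, so tempered likelihoods and models for continuous outcomes are not covered. Second, the imputation must come from the outcome model alone. Propensity-adjusted priors \citep{rv,bly25} and imputations that average over the control covariates are not covered. Third, the laws under which a unit's mean does not depend on its cluster's composition form a null set, so the theorems do not exclude valid inference under that stronger assumption.
\end{remark}

\section{Theory for Gaussian Process Priors}\label{sec:gp}

We now allow real-valued outcomes, general covariates and treatment that varies within clusters.

\subsection{High-level Assumptions}

Let $\mathbb H$ be the separable reproducing kernel Hilbert space of a centered GP with a bounded measurable kernel, and let $\lambda>0$. Both may depend on $J$. Put $\|h\|^2=\E_0[(1-D)h^2(X)]$ and $\|h\|_\lambda^2=\|h\|^2+\lambda\|h\|_{\mathbb H}^2$. The effective dimension and the approximation error are
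\[
d_J=\sup_x\sup_{\|h\|_\lambda\le1}h^2(x),\qquad A_J(g)=\min_{h\in\mathbb H}\big(\|g-h\|^2+\lambda\|h\|_{\mathbb H}^2\big)^{1/2}.
\]

\begin{assumption}[Complexity and Approximation]\label{as:gp}
(i) $d_J=o(\sqrt J)$. (ii) $A_J(m_0)+A_J(\omega_0)\to0$ and $\sqrt J\,A_J(m_0)A_J(\omega_0)\to0$.
\end{assumption}

Appendix \ref{app:low} verifies this assumption for discrete covariates, and for Mat\'ern kernels under H\"older smoothness.

\subsection{The Posterior under a Misspecified Likelihood}

Let $d_{BL}$ be the bounded Lipschitz distance, and let $\widehat\tau$ satisfy \eqref{eq:lin}.

\begin{theorem}\label{thm:gp}
Fix $P_0$ and $M\ge1$, with $v_0>0$. Use the GP prior with the independent Gaussian likelihood of variance $\sigma^2$. If Assumptions \ref{as:id} and \ref{as:gp} hold with $\lambda=\sigma^2/(JM)$, then
\[
d_{BL}\Big(\mathcal L\big(\sqrt J(\tau_q-\widehat\tau)\mid\text{data}\big),\,N\big(0,v(\sigma^2)\big)\Big)\to_{P_0}0,
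\]
and $P_0(\tau_0\in\mathcal I_J(\alpha))\to\Psi\big(u_\alpha\sqrt{v(\sigma^2)/v_0}\big)$.
\end{theorem}

\begin{remark}[Heteroskedasticity]
Let $M=1$, and let $\sigma_0^2(x)$ be the true variance of the control outcome. Coverage is asymptotically nominal if and only if
\[
\E_0\big[(1-D)\,\omega_0^2(X)\{\sigma_0^2(X)-\sigma^2\}\big]=0 .
\]
This decides the conjecture in Section 4.3 of \citet{bly} under Assumption \ref{as:gp}. Non-normality is harmless, but heteroskedasticity is not. For example, let $\sigma^2$ be the average control variance, let the propensity score be non-constant, and let $\sigma_0^2$ be a strictly increasing function of it. Then the expectation is positive and the interval undercovers.
\end{remark}

\begin{remark}[Clustering]
Suppose that the pairs $(D_{jk},X_{jk})$ are independent across units, the treatment effect is constant, and the errors have variance $\sigma^2$. Given all treatments and covariates, let the errors have mean zero, and let two units of a cluster in arms $d$ and $d'$ have error covariance $\gamma_{dd'}$. Since $\E_0[(1-D)\omega_0(X)]=\bar\pi$,
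\[
v_0-v(\sigma^2)=(1-1/M)(\gamma_{00}-2\gamma_{01}).
\]
In the clustered simulations of \citet[Section 7.1]{bly}, the two arms share the pre-period shock and have separate post-period shocks with the same correlation $\varrho$. Thus $\gamma_{00}=2\varrho$ and $\gamma_{01}=\varrho$, and the two omitted terms cancel. Suppose instead that half of the clusters are randomized to treatment, with $M=10$ and intra-cluster correlation $1/2$. Then $v(\sigma^2)/v_0=6.5/11$, and the $95\%$ interval has limiting coverage $0.87$.
\end{remark}

\subsection{A Cluster-Robust BvM Theorem}

The following procedure avoids Theorem \ref{thm:main} by letting the imputed trend depend on the random law of whole clusters.

\begin{algo}\label{alg}
Repeat the following steps for each draw.
\begin{enumerate}
\item[(a)] Draw independent standard exponential weights $w_1,\dots,w_J$.
\item[(b)] Compute the weighted GP fit
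\[
m^w=\arg\min_{h\in\mathbb H}\ \frac1{JM}\sum_jw_j\sum_k(1-D_{jk})\{\Delta Y_{jk}-h(X_{jk})\}^2+\lambda\|h\|_{\mathbb H}^2 .
\]
\item[(c)] Obtain $\tau^w$ from \eqref{eq:draw}, with the same weights and with $m^w(X_{jk})$ in place of $m_{q,jk}$.
\end{enumerate}
\end{algo}

This is the Bayesian bootstrap posterior of a penalized regression functional. \citet{bly} simulate its parametric, unclustered analogue, and \citet{ch} give general theory for weighted bootstraps of semiparametric estimators.

\begin{theorem}\label{thm:fix}
Let $P_0$ and $M$ depend arbitrarily on $J$. Suppose that Assumption \ref{as:id} holds with fixed constants, that Assumption \ref{as:gp} holds, and that $v_0$ is bounded away from zero. Then
\[
d_{BL}\Big(\mathcal L\big(\sqrt J(\tau^w-\widehat\tau)\mid\text{data}\big),\,N(0,v_0)\Big)\to_{P_0}0,
\]
and the equal-tailed interval from Algorithm \ref{alg} has limiting coverage $1-\alpha$.
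\end{theorem}

\section{Conclusion}

With discrete data, a posterior that imputes from a model of outcomes given covariates cannot reproduce cluster-robust inference under the usual parallel trends assumption. Where it is correctly centered, it is on average hardly wider than if the control units were independent with maximal variance. Changing the prior or the likelihood does not help, whereas sharing the bootstrap weights between the regression and the average does. It remains open whether the constant $\kappa_\alpha$ is optimal, and under what conditions on the likelihood a similar bound holds for continuous outcomes.

\appendix

\section{Proofs of Main Results}\label{app:main}

\subsection{Posteriors Averaged over All Data Sets}

Throughout this subsection, Assumptions \ref{as:finite} and \ref{as:prior} hold. We condition on the number $N$ of control clusters. It suffices to treat every deterministic sequence with $N/J\to1-\bar\pi$, since the conclusions then hold uniformly over $|N-(1-\bar\pi)J|\le J^{2/3}$. We restrict $\Pi_J$ to models with positive entries. This changes the posterior only if some type is unobserved, an event whose probability tends to zero.

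Let $\mathbb A_N$ be the set of count vectors $a\in\{0,1,\dots\}^{\mathcal Z}$ with total $N$, and let $\Av$ denote the uniform average over $\mathbb A_N$. If $P$ is uniform on $\mathcal S$, then the vector of control counts is uniform on $\mathbb A_N$. We write $a+z$ for $a$ with one more cluster of type $z$. Let $E_a$, $\Var_a$ and $\Cov_a$ refer to the posterior under $\Pi_J$ given counts $a$, and put $\bar q(a)=E_aq$. Bayes' rule gives
\begin{equation}\label{eq:bayes}
E_{a+z}g(q)=\frac{E_a[q_zg(q)]}{\bar q_z(a)}=E_ag(q)+\frac{\Cov_a(q_z,g(q))}{\bar q_z(a)}.
\end{equation}
Define $H(a)=\sum_z\Var_a(q_z)/\bar q_z(a)$. Constants $C$ never depend on $N$, on the prior, or on the number $\delta$ introduced below.

\begin{lemma}\label{lem:parts}
(i) $\Av H\le C/N$.

(ii) Let $e_z(q)=q_zr_z(q)$, where the $r_z$ are Lipschitz and $\sum_ze_z(q)=0$ for every outcome model $q$. Then every function $\zeta$ on $\mathbb A_{N+1}$ satisfies
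\[
N\,\Big|\Av\sum_ze_z(\bar q(a))\,\zeta(a+z)\Big|\le C\|\zeta\|_\infty .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:bayes}, $H(a)=\sum_z\{\bar q_z(a+z)-\bar q_z(a)\}$. Each map $a\mapsto a+z$ is injective, and $\sum_z\bar q_z=|\mathcal C|$ at every count vector. Hence
\[
\sum_{a\in\mathbb A_N}H(a)\le|\mathcal C|\,(|\mathbb A_{N+1}|-|\mathbb A_N|)=|\mathcal C|\,|\mathbb A_N|\,\frac{|\mathcal Z|-1}{N+1},
\]
which proves (i). Next, again by \eqref{eq:bayes},
\[
|e_z(\bar q(a+z))-e_z(\bar q(a))|\le C\frac{\Var_a(q_z)}{\bar q_z(a)}+C\sum_{z'}|\Cov_a(q_z,q_{z'})|\le CH(a).
\]
By (i) we may therefore replace $\bar q(a)$ by $\bar q(a+z)$ in (ii). The resulting sum over $a$ and $z$ equals
\[
\sum_{a'\in\mathbb A_{N+1}}\zeta(a')\sum_{z:\,a'_z\ge1}e_z(\bar q(a')).
\]
The inner sum is bounded, and it vanishes unless $a'$ has a zero coordinate. There are at most $C|\mathbb A_N|/N$ such vectors.
\end{proof}

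Pass to a subsequence along which $(a/N,\bar q(a))$, with $a$ uniform, converges in law to a pair $(P,q)$ with distribution $\Lambda$. Its first marginal is uniform on $\mathcal S$. By Lemma \ref{lem:parts}(i), the limit is the same if $\bar q(a)$ is replaced by a posterior draw.

Write $P[g]=\sum_zP_zg(z)$ and $m_P(x)=P[S_x]/P[n_x]$. This is the trend $m_0(x)$ under $P$. We regard it as a function on the open positive orthant, where
\[
\dot m_x(z):=\frac{\partial m_P(x)}{\partial P_z}=\frac{S_x(z)-n_x(z)m_P(x)}{P[n_x]}.
\]
Define the discrepancies
\[
d_{c,x}(P,q)=\sum_{z\in c}q_zS_x(z)-n_x(c)m_P(x),\qquad d_c=\frac1M\sum_xd_{c,x},
\]
and let $\mathcal E=\{d_c=0\text{ for all }c\}$. Let $c_x$ be the composition in which every unit has covariate $x$. A \emph{test function} is a smooth function that vanishes for $P$ outside a compact subset of the open orthant. For $\delta>0$, fix a smooth $k_\delta$ with $\one_{[-\delta,\delta]}\le k_\delta\le\one_{[-2\delta,2\delta]}$. We abbreviate $\partial/\partial P_z$ by $\partial_z$.

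\begin{lemma}\label{lem:means}
For $\Lambda$-almost every $(P,q)\in\mathcal E$, we have $d_{c,x}(P,q)=0$ for all $c$ and $x$.
\end{lemma}

\begin{proof}
Fix $c$, $x$ and some $x'\ne x$. Put $e_z(q)=q_z(\one\{z\in c\}-\one\{z\in c_{x'}\})$. For a test function $\chi(P,q)$, let
\[
\Xi(P,q)=\chi(P,q)\int_0^{d_{c_x}(P,q)}k_\delta(u)\,du,\qquad\zeta(a')=E_{a'}\Xi(a'/N,q).
\]
Then $\|\zeta\|_\infty\le C\delta$. By \eqref{eq:bayes}, Taylor's formula and $\sum_ze_z=0$,
\[
N\sum_ze_z(\bar q(a))\zeta(a+z)=E_a\sum_ze_z(q)\,\partial_z\Xi(a/N,q)+O_\delta(1/N).
\]
Lemma \ref{lem:parts}(ii) thus gives $|\int\sum_ze_z\partial_z\Xi\,d\Lambda|\le C\delta$. Since $d_{c_x}=\mu_q(c_x)-m_P(x)$, we have $\partial_z\Xi=-\chi\,k_\delta(d_{c_x})\,\dot m_x(z)+O(\delta)$. Also $\dot m_x(z)=0$ for $z\in c_{x'}$, so that $\sum_ze_z\dot m_x(z)=d_{c,x}/P[n_x]$. Letting $\delta\to0$ yields
\[
\int_{\{d_{c_x}=0\}}\chi\,\frac{d_{c,x}}{P[n_x]}\,d\Lambda=0 .
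\]
As $\chi$ is arbitrary, $d_{c,x}=0$ almost everywhere on $\{d_{c_x}=0\}\supset\mathcal E$.
\end{proof}

For $\beta\in\R^{\mathcal C\times\mathcal X}$, put $h_\beta(z)=\sum_x\beta_{c(z),x}S_x(z)$ and $b_x(\beta)=\sum_c\beta_{c,x}n_x(c)$. Consider the linear functional $\phi_\beta$ and its target $T_\beta$:
\[
\phi_\beta(q)=\sum_zq_zh_\beta(z),\qquad T_\beta(P)=\sum_xb_x(\beta)m_P(x).
\]
They satisfy $\phi_\beta-T_\beta=\sum_{c,x}\beta_{c,x}d_{c,x}$. For $b\in\R^{\mathcal X}$, define the following function of $(P,q)$:
\[
\rho(\beta,b)=\sum_{c,x,x'}\beta_{c,x}\,b_{x'}\,\frac{\Cov_q(S_x,S_{x'}\mid c)}{P[n_{x'}]}.
\]

Fix $s\ge0$ and a Lipschitz function $\ell\ge0$ on $[0,1]$, and put $L(p)=\int_0^p\ell$. Let $\vartheta=\phi_\beta(q)+s\xi/\sqrt N$, where $\xi$ is an independent standard normal variable, and let $p_a(t)$ be the posterior probability that $\vartheta>t$. We measure the spread of the posterior near its target by
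\[
R_\delta(a)=N\int k_\delta\big(t-T_\beta(a/N)\big)\,\ell(p_a(t))\,\Cov_a\big(\phi_\beta(q),\one\{\vartheta>t\}\big)\,dt .
\]
The covariance is nonnegative, because the conditional probability of $\{\vartheta>t\}$ given $q$ is nondecreasing in $\phi_\beta(q)$.

\begin{lemma}\label{lem:response}
For every $\beta$ and every test function $\chi(P)$,
\[
\lim_{\delta\to0}\limsup_{N\to\infty}\Big|\Av[\chi(a/N)R_\delta(a)]-L(1)\int_{\{\phi_\beta=T_\beta\}}\chi\,\rho(\beta,b(\beta))\,d\Lambda\Big|=0 .
\]
\end{lemma}

\begin{proof}
We drop the subscript $\beta$. Let $\Xi(P,t)=\chi(P)k_\delta(t-T(P))$, and define
\[
e_z(q)=q_z\Big\{h(z)-\sum_{z'\in c(z)}q_{z'}h(z')\Big\},\qquad\zeta(a')=\int\Xi(a'/N,t)\,L(p_{a'}(t))\,dt .
\]
Then $\sum_ze_z=0$, $\sum_ze_z\partial_zT=\rho(\beta,b(\beta))$ and $\|\zeta\|_\infty\le C\delta$. Below, $e_z$ is evaluated at $\bar q=\bar q(a)$, and $\Xi$ at $a/N$.

By \eqref{eq:bayes}, the increment $g_z(t)=p_{a+z}(t)-p_a(t)$ equals $\Cov_a(q_z,\one\{\vartheta>t\})/\bar q_z$. The identity $\sum_{z\in c}q_z=1$ and the Cauchy--Schwarz inequality give
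\[
\sum_ze_zg_z(t)=\Cov_a(\phi(q),\one\{\vartheta>t\}),\qquad\sum_z|e_z|\,g_z^2(t)\le CH(a).
\]
Insert $L(p_{a+z})=L(p_a)+\ell(p_a)g_z+O(g_z^2)$ into $\zeta(a+z)$, and expand $\Xi$ to first order in $P$. The leading term disappears because $\sum_ze_z=0$. Since $\int|\Xi|\,dt\le C\delta$, we obtain
\begin{align}
N\sum_ze_z\zeta(a+z)={}&\chi(a/N)R_\delta(a)+\int\sum_ze_z\,\partial_z\Xi\;L(p_a(t))\,dt\notag\\
&+O\big(\delta NH(a)\big)+O_\delta\big(H(a)^{1/2}+N^{-1}\big).\label{eq:expand}
\end{align}
By Lemma \ref{lem:parts}, the averages of the left side and of the two remainders are $O(\delta)+o(1)$. Moreover,
\[
\int\big|L(p_a(t))-L(1)\one\{t<\phi(\bar q)\}\big|\,dt\le\|\ell\|_\infty E_a|\vartheta-\phi(\bar q)|,
\]
whose average tends to zero, and
\[
\int_{-\infty}^{\phi(\bar q)}\partial_z\Xi\,dt=-\chi\,k_\delta(\phi(\bar q)-T)\,\partial_zT+O(\delta).
\]
Averaging \eqref{eq:expand} therefore gives
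\[
\Av[\chi R_\delta]=L(1)\int\chi\,k_\delta(\phi-T)\,\rho(\beta,b(\beta))\,d\Lambda+O(\delta)+o(1).
\]
The claim follows by dominated convergence as $\delta\to0$.
\end{proof}

\begin{lemma}\label{lem:diag}
Let $\chi(P)\ge0$ be a test function, and put $B(\beta,b)=\int_{\mathcal E}\chi\,\rho(\beta,b)\,d\Lambda$. Then
\begin{align}
\int_{\mathcal E}\chi\,\frac{\Cov_q(S_x,S_{x'}\mid c)}{P[n_{x'}]}\,d\Lambda&=0\qquad\text{for all $c$ and all $x\ne x'$},\label{eq:off}\\
B(\beta,b(\beta))&\le\int\chi\sum_xb_x(\beta)^2\,\frac{\bar\sigma^2(x)}{P[n_x]}\,d\Lambda\qquad\text{for all }\beta.\label{eq:ceiling}
\end{align}
\end{lemma}

\begin{proof}
A nonzero vector $(d_{c,x})$ is orthogonal only to a null set of vectors $\beta$. By Fubini's theorem and Lemma \ref{lem:means}, for almost every $\beta$ the sets $\{\phi_\beta=T_\beta\}$ and $\mathcal E$ agree up to a $\Lambda$-null set. Since $R_\delta\ge0$, Lemma \ref{lem:response} with $\ell=1$ gives $B(\beta,b(\beta))\ge0$ for almost every $\beta$. By continuity this holds for every $\beta$.

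Suppose that $b(\beta')=0$. Applying the inequality to $\beta+t\beta'$ gives
\[
B(\beta,b(\beta))+tB(\beta',b(\beta))\ge0\qquad\text{for all }t\in\R .
\]
The map $\beta\mapsto b(\beta)$ is onto, so $B(\beta',\cdot)=0$. Thus $B$ depends on its first argument only through $b(\cdot)$, and we may write $B(\beta,b)=\sum_{x,x'}b_x(\beta)B_{xx'}b_{x'}$. Taking coordinate vectors for $\beta$ and $b$ shows that
\[
n_x(c)\,B_{xx'}=\int_{\mathcal E}\chi\,\frac{\Cov_q(S_x,S_{x'}\mid c)}{P[n_{x'}]}\,d\Lambda\qquad\text{for all }c,x,x'.
\]
For $x\ne x'$, choose $c=c_x$. Then $S_{x'}=0$, so $B_{xx'}=0$, which proves \eqref{eq:off}. For $x=x'$, choose $c$ with $n_x(c)=1$. This is possible because $|\mathcal X|\ge2$. Then $S_x$ is a single outcome, and by Lemma \ref{lem:means} its mean under $q$ is $m_P(x)$ almost everywhere on $\mathcal E$. Its variance is therefore at most $\bar\sigma^2(x)$, which proves \eqref{eq:ceiling}.
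\end{proof}

\subsection{Proofs for Section \ref{sec:main}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Every subsequence has a further subsequence along which $\Lambda$ exists and $\CP_J$ converges weakly in $L^2(\mathcal S^2)$ to some $\CP_\infty$. For the first assertion it suffices to show that $\CP_\infty\le\Psi(\kappa_\alpha\sqrt{\bar v/v_0})$ almost everywhere. The second then follows from Fatou's lemma.

Let $F$ be the law of the composition under $\widetilde P$, and put $f(x)=\widetilde P[n_x]/M$. Take $\beta_{c,x}=F(c)/M$. Then $b(\beta)=f$ and $\phi_\beta-T_\beta=\sum_cF(c)d_c$. Define
\begin{gather*}
V=P\Big[\Big(\sum_xf(x)\dot m_x\Big)^2\Big],\qquad\bar V=\sum_x\frac{f(x)^2\bar\sigma^2(x)}{P[n_x]},\\
\widetilde V=\frac{1-\bar\pi}{\bar\pi}\Var_{\widetilde P}\Big(\frac{S-\sum_xn_xm_P(x)}M\Big).
\end{gather*}
These functions are positive and continuous on $\mathcal S^2$. Since $\omega_0(x)=M\bar\pi f(x)/\{(1-\bar\pi)P[n_x]\}$, we have $(1-\bar\pi)v_0=V+\widetilde V$ and $(1-\bar\pi)\bar v=\bar V+\widetilde V$.

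Let $\mathbf P$ and $\mathbf E$ refer to the experiment in which $P$ and $\widetilde P$ are independent and uniform on $\mathcal S$, and the data and posterior draws are then generated from them. Put $U_q(z)=S(z)/M-\mu_q(c(z))$, and let $\widetilde P^w$ be the normalized weighted empirical law of the treated clusters. With $\bar q=\bar q(a)$,
\begin{equation}\label{eq:decomp}
\tau_q=\widetilde P^w[U_{\bar q}]-\{\phi_\beta(q)-\phi_\beta(\bar q)\}+(\widetilde P^w-\widetilde P)[U_q-U_{\bar q}].
\end{equation}
By Lemma \ref{lem:parts}(i), the second term is $O_{\mathbf P}(N^{-1/2})$ and the third is $O_{\mathbf P}(N^{-1})$.

Fix a point of $\mathcal S^2$, and mark the values of functions at this point by $\circ$. Fix $\varepsilon\in(0,\alpha/4)$, and set $\alpha'=\alpha-4\varepsilon$ and $s^2=\widetilde V^\circ$. Choose a product neighborhood of the point on which $\bar V\le\bar V^\circ+\varepsilon$, $V+\widetilde V\ge(1-\varepsilon)(V^\circ+\widetilde V^\circ)=:V_*$ and $|\widetilde V^{1/2}-s|\le\varepsilon^2/2$. Let $\chi(P),\widetilde\chi(\widetilde P)\ge0$ be test functions with expectation one whose product, on $\mathcal S^2$, is supported in this neighborhood.

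\emph{Step 1: intervals that are off target.} Let $\mathcal A$ be the event that $\max_c|d_c(a/N,\bar q)|\le\delta/2$. By \eqref{eq:decomp}, both endpoints of $\mathcal I_J(\alpha)$ equal
\[
\tau_0-\sum_cF(c)\,d_c(a/N,\bar q)+o_{\mathbf P}(1).
\]
The vector $F$ is independent of $a$ and has a density on its simplex. By compactness of the unit sphere, $\mathbf P(|\sum_cF(c)d_c|\le t)\to0$ as $t\to0$, uniformly over fixed vectors with $\max_c|d_c|\ge\delta/2$. Hence, for each $\delta>0$,
\begin{equation}\label{eq:miss}
\mathbf P\big(\tau_0\in\mathcal I_J(\alpha),\ \mathcal A^c\big)\to0 .
\end{equation}

\emph{Step 2: coverage and length.} Under $\mathbf P$, given the data, $P$ and $\widetilde P$ are independent Dirichlet vectors. By the central limit theorem and the delta method, the conditional law of $\sqrt N\tau_0$, suitably centered, is asymptotically normal with variance $V+\widetilde V$ evaluated at the empirical laws. This holds in Kolmogorov distance, uniformly for empirical laws in compact subsets of $\mathcal S^2$. Among intervals of a given length, the centered one has the largest normal probability. Test functions may be evaluated at the true or the empirical laws at a cost of $o(1)$. Together with \eqref{eq:miss}, this gives
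\begin{equation}\label{eq:length}
\mathbf E[\chi\widetilde\chi\,\CP_J]\le\mathbf E\Big[\chi(a/N)\widetilde\chi(\widetilde P)\,\one_{\mathcal A}\,\Psi\Big(\frac{\sqrt N|\mathcal I_J(\alpha)|}{2\sqrt{V_*}}\Big)\Big]+o(1).
\end{equation}

\emph{Step 3: the length on $\mathcal A$.} We work on the event where the integrand in \eqref{eq:length} is nonzero, and we ignore events of vanishing probability. Given the data, the first term in \eqref{eq:decomp} is independent of $q$. After centering and scaling by $\sqrt N$, it is asymptotically normal with variance $(1-\bar\pi)\Var_{\widetilde P}(U_{\bar q})/\bar\pi$. On $\mathcal A$, the function $U_{\bar q}$ is within $\delta/2$ of $(S-\sum_xn_xm_{a/N}(x))/M$. For small $\delta$, the standard deviation is therefore within $\varepsilon^2$ of $s$.

It follows that the posterior laws of $-\sqrt N\tau_q$ and $\sqrt N\vartheta$ are, after a shift, at L\'evy distance less than $2\varepsilon$. If $\mathcal I'$ is the equal-tailed $(1-\alpha')$ interval of $\vartheta$, then
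\[
\sqrt N|\mathcal I_J(\alpha)|\le\sqrt N|\mathcal I'|+4\varepsilon .
\]

Take $\ell$ from Lemma \ref{lem:quantile} at level $\alpha'$. Extend it to a nonnegative Lipschitz function on $[0,1]$ with $L(1)\le1+\varepsilon$. Gaussian integration by parts gives
\[
\Cov_a(\vartheta,\one\{\vartheta>t\})=\Cov_a(\phi_\beta(q),\one\{\vartheta>t\})-\frac{s^2}Np_a'(t),
\]
and $-\int\ell(p_a)p_a'\,dt=L(1)$. On $\mathcal A$, the interval $\mathcal I'$ lies within $\delta$ of $T_\beta(a/N)$, where the cutoff in $R_\delta$ equals one. Lemma \ref{lem:quantile} thus yields
\[
\frac{\sqrt N|\mathcal I_J(\alpha)|}2\le\kappa_{\alpha'}\sqrt{R_\delta(a)+s^2L(1)}+2\varepsilon .
\]

\emph{Step 4: averaging.} By Fubini's theorem, for almost every $\widetilde P$ the set $\{\sum_cF(c)d_c=0\}$ agrees with $\mathcal E$ up to a $\Lambda$-null set. For such $\widetilde P$ in the support of $\widetilde\chi$, Lemmas \ref{lem:response} and \ref{lem:diag} give
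\[
\limsup_{\delta\to0}\limsup_{N\to\infty}\Av[\chi R_\delta]\le L(1)(\bar V^\circ+\varepsilon).
\]
Insert the bound of Step 3 into \eqref{eq:length} and drop $\one_{\mathcal A}$. The resulting function of $R_\delta$ is bounded, increasing and concave. Apply Jensen's inequality to the average over $a$, using $\Av\chi\to1$, and then the reverse Fatou lemma to the integral over $\widetilde P$. We obtain
\[
\mathbf E[\chi\widetilde\chi\,\CP_\infty]\le\Psi\left(\frac{\kappa_{\alpha'}\sqrt{(1+\varepsilon)(\bar V^\circ+\varepsilon+\widetilde V^\circ)}+2\varepsilon}{\sqrt{(1-\varepsilon)(V^\circ+\widetilde V^\circ)}}\right).
\]
By approximation, the same bound holds for the average of $\CP_\infty$ over every small cube around the fixed point. At a Lebesgue point it therefore holds for $\CP_\infty$ itself. Since $\kappa_\alpha$ is continuous in $\alpha$, letting $\varepsilon\to0$ completes the proof.
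\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:worst}]
Consider the following pair on the boundary of $\mathcal S^2$. In a control cluster, all units share a covariate that is uniform on $\mathcal X$. They also share an outcome, equal to $\min\mathcal Y$ or $\max\mathcal Y$ according to an independent fair coin. The treated law is a point mass. Then $\widetilde V=0$ and $V=M\bar V>0$. All three functions are continuous at this pair, so $\bar v/v_0$ is arbitrarily close to $1/M$ on nearby open subsets of $\mathcal S^2$. Apply Theorem \ref{thm:main} to these sets, and bound the infimum of $\CP_J$ by its average.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:zero}]
Choose a closed ball $\mathcal U$ around $q^\circ$ on which $\Cov_q(S_x,S_{x'}\mid c)$ does not vanish. Up to a constant, the log-likelihood is $-N$ times the conditional Kullback--Leibler divergence of the empirical law $a/N$ from $q$. There are a neighborhood $\mathcal V$ of $P^\circ$ and a number $\gamma>0$ with the following property. For $a/N\in\mathcal V$, this divergence exceeds $2\gamma$ outside $\mathcal U$, by Pinsker's inequality, and it is below $\gamma$ on a fixed small ball around $q^\circ$. That ball has positive prior mass. So the posterior mass of $\mathcal U$ tends to one, uniformly for $a/N\in\mathcal V$.

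For any subsequential limit $\Lambda$, it follows that $q\in\mathcal U$ almost everywhere on $\{P\in\mathcal V\}$. By \eqref{eq:off}, $\Lambda(\mathcal E\cap\{P\in\mathcal V\})=0$. For a test function $\chi\ge0$ supported in $\mathcal V$, \eqref{eq:miss} and the portmanteau theorem give
\[
\limsup_J\mathbf E[\chi\,\CP_J]\le\int\chi\,\one\{\max\nolimits_c|d_c|\le\delta/2\}\,d\Lambda
\]
along the subsequence. The right side tends to zero with $\delta$. Approximating $\one_{\mathcal V}$ by such functions $\chi$ gives the result.
\end{proof}

\subsection{Proofs for Section \ref{sec:gp}}

For a function $r$ of a unit's data, write $\Pw^w[r]=(JM)^{-1}\sum_jw_j\sum_kr_{jk}$ and $P_0[r]=\E_0r$. The superscript $1$ stands for $w_j\equiv1$. Stochastic orders refer to the joint law of the data and the random draws.

\begin{proof}[Proof of Theorem \ref{thm:gp}]
The posterior of the trend is that of $m^1+W$, where $W$ is a centered GP given the data. Given the data and the weights, $\Pw^w[DW]$ is normal with variance
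\[
\frac{\sigma^2}{JM}\sup\Big\{(\Pw^w[Dh])^2:\ \Pw^1[(1-D)h^2]+\lambda\|h\|_{\mathbb H}^2\le1\Big\}.
\]
By Lemma \ref{lem:expansion}(ii), the supremum tends to $\|\omega_0\|^2$. Also $\Pw^w[D]\to\bar\pi$ in probability. Lemma \ref{lem:expansion}(i) then gives
\[
\sqrt J(\tau_q-\widehat\tau)=\frac1{\sqrt J}\sum_j(w_j-1)\psi_j^1+\frac{\sigma\|\omega_0\|}{\bar\pi\sqrt M}\,\xi+o_P(1),
\]
where $\xi$ is standard normal and independent of the data and the weights. The multiplier central limit theorem gives the limit $N(0,v(\sigma^2))$. The coverage follows because $\sqrt J(\widehat\tau-\tau_0)$ converges in law to $N(0,v_0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fix}]
We have
\[
\Pw^w[D]\,(\tau^w-\tau_0)=\frac{\bar\pi}J\sum_jw_j\psi_j^1-\Pw^w[D(m^w-m_0)].
\]
By Lemma \ref{lem:expansion}(i) and $\Pw^w[D]=\bar\pi+o_P(1)$,
\[
\sqrt J(\tau^w-\widehat\tau)=\frac1{\sqrt J}\sum_j(w_j-1)(\psi_j^1-\psi_j^0)+o_P(1).
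\]
Jensen's inequality within clusters bounds $\E_0|\psi_j^1-\psi_j^0|^3$ uniformly in $J$ and $M$. Hence the sample second moment of $\psi_j^1-\psi_j^0$ is $v_0+o_P(1)$. Apply the Berry--Esseen theorem to the last sum given the data, and to the sum in \eqref{eq:lin}. Both assertions follow.
\end{proof}

\section{Low-level Conditions}\label{app:low}

\begin{proposition}
Let Assumption \ref{as:id} hold, let the law of a generic unit be fixed, and let $\lambda$ be of exact order $1/J$. Then Assumption \ref{as:gp} holds in either of the following cases.
\begin{enumerate}
\item[(i)] The covariate takes finitely many values, each with positive probability, and the kernel is fixed and strictly positive definite.
\item[(ii)] The covariate has a density on $[0,1]^p$ that is bounded away from zero and infinity. The functions $m_0$ and $\pi_0$ are H\"older of orders $s_m,s_\pi>0$. The kernel is a fixed Mat\'ern kernel with parameter $\nu$, and $p<\nu+p/2<s_m+s_\pi$.
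\end{enumerate}
\end{proposition}

A suitable $\nu$ exists whenever $s_m+s_\pi>p$. This includes the region $\sqrt{s_ms_\pi}>p/2$ treated by the doubly robust procedure of \citet{bly} for independent units.

\begin{proof}
In case (i), $d_J$ is bounded and both approximation errors are $O(\sqrt\lambda)$. In case (ii), $\mathbb H$ is the Sobolev space $H^t$ with $t=\nu+p/2$, up to equivalence of norms \citep{vz}. The interpolation inequality $\|h\|_\infty\le C\|h\|^{1-p/(2t)}\|h\|_{\mathbb H}^{p/(2t)}$ gives $d_J\le C\lambda^{-p/(2t)}=o(\sqrt J)$. If $g\in H^s$ with $0<s\le t$, extend $g$ to $\R^p$ and truncate its Fourier transform at radius $\lambda^{-1/(2t)}$. This gives $A_J(g)\le C\lambda^{s/(2t)}$. Finally, $m_0\in H^{s_1}$ and $\omega_0\in H^{s_2}$ for all $s_1<s_m$ and $s_2<s_\pi$, and we can choose $s_1,s_2\in(0,t]$ with $s_1+s_2>t$.
\end{proof}

\section{Auxiliary Results}\label{app:aux}

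\subsection{An Inequality for Equal-Tailed Intervals}

The link between posterior covariances and sensitivities that underlies Lemma \ref{lem:response} is classical; see \citet{efron} and \citet{gbj}. Using it with $\ell=1$ and Chebyshev's inequality would give Theorem \ref{thm:main} with $\alpha^{-1/2}$ in place of $\kappa_\alpha$. The following choice of $\ell$ gives the better constant.

\begin{lemma}\label{lem:quantile}
For each $\alpha\in(0,1)$ there is a smooth probability density $\ell$ on $[\alpha/2,1-\alpha/2]$ with the following property. If $\vartheta$ is integrable, $p(t)$ is the probability that $\vartheta>t$, and $\mathcal I$ is the equal-tailed $(1-\alpha)$ interval of $\vartheta$, then
\[
|\mathcal I|^2\le4\kappa_\alpha^2\int_{\mathcal I}\ell(p(t))\,\Cov(\vartheta,\one\{\vartheta>t\})\,dt .
\]
\end{lemma}

\begin{proof}
Write $\kappa=\kappa_\alpha$, $p_0=\alpha/2$, $p_1=1-p_0$ and $\gamma=(1-\alpha)/\Psi(\kappa)$. Parametrize $[p_0,p_1]$ by $p=\frac12+\gamma\Psi(u)/2$ with $u\in[-\kappa,\kappa]$. Define
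\[
I_*(p)=\gamma\varphi(u),\qquad\ell(p)\propto1+\frac{u\Psi(u)}{2\varphi(u)} .
\]
Primes denote derivatives in $p$. Since $dp/du=I_*$, we have $I_*'=-u$ and $I_*I_*''=-1$. By \eqref{eq:kappa}, $I_*(p_0)=I_*(p_1)=\kappa p_0$. Direct differentiation gives $\ell_{uu}-u\ell_u=2\ell$, that is, $(I_*^2\ell')'=2\ell$. By symmetry and $\int\ell=1$, the function $I_*^2\ell'$ equals $-1$ at $p_0$ and $1$ at $p_1$.

Let $\Gamma(p,p')=\min(p,p')-pp'\ge0$. Hoeffding's covariance identity reads $\Cov(\vartheta,\one\{\vartheta>t\})=\int\Gamma(p(t),p(t'))\,dt'$. Let $\nu$ be the image under $p(\cdot)$ of Lebesgue measure on the interior of $\mathcal I$. It is a measure on $[p_0,p_1]$ of total mass $|\nu|=|\mathcal I|$. It therefore suffices to prove
\[
\iint\ell(p)\,\Gamma(p,p')\,\nu(dp)\nu(dp')\ge\frac{|\nu|^2}{4\kappa^2}
\]
for every finite measure $\nu$ on $[p_0,p_1]$. Both sides are weakly continuous, so we may assume that $\nu$ has a continuous density.

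Put $I(p)=\int\Gamma(p,p')\nu(dp')$. Then $-I''$ is the density of $\nu$, and
\[
I'(p_0)=I(p_0)/p_0,\qquad I'(p_1)=-I(p_1)/p_0,\qquad I(p_0)+I(p_1)=p_0|\nu| .
\]
The function $I_*$ satisfies the first two relations as well. Hence $r=I/I_*$ has $r'(p_0)=r'(p_1)=0$. Moreover, $-II''=r^2-r\,(I_*^2r')'$. Integrating by parts twice,
\begin{align*}
\int\ell\,(-II'')&=\int\ell r^2+\int\ell I_*^2(r')^2+\frac12\int I_*^2\ell'\,(r^2)'\\
&\ge\int r^2\Big\{\ell-\frac12(I_*^2\ell')'\Big\}+\frac12\Big[I_*^2\ell'r^2\Big]_{p_0}^{p_1}=\frac{r(p_0)^2+r(p_1)^2}2 .
\end{align*}
Since $r(p_0)+r(p_1)=|\nu|/\kappa$, the last expression is at least $|\nu|^2/(4\kappa^2)$.
\end{proof}

\subsection{Expansions}

The product form of the bias below is familiar from series regression \citep{newey,handing}.

\begin{lemma}\label{lem:expansion}
Let Assumption \ref{as:id} hold with fixed constants, and let Assumption \ref{as:gp} hold. Let each of $w$ and $w'$ be either the exponential weights or the constant weights. Then
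\begin{enumerate}
\item[(i)] $\Pw^{w'}[D(m^w-m_0)]=\bar\pi J^{-1}\sum_jw_j\psi_j^0+o_P(J^{-1/2})$;
\item[(ii)] $\sup\big\{(\Pw^{w'}[Dh])^2:\Pw^w[(1-D)h^2]+\lambda\|h\|_{\mathbb H}^2\le1\big\}=\|\omega_0\|^2+o_P(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K_x$ represent evaluation at $x$ in the inner product $\langle\cdot,\cdot\rangle_\lambda$, so that $\|K_x\|_\lambda^2\le d_J$. Independence across clusters and Jensen's inequality within clusters give
\begin{equation}\label{eq:moment}
\E\big\|(\Pw^w-P_0)[rK_X]\big\|_\lambda^2\le\frac{2d_J\,\E_0r^2}J .
\end{equation}
In the same way, the operator $(\Pw^w-P_0)[(1-D)K_X\otimes K_X]$ has expected squared Hilbert--Schmidt norm at most $2d_J^2/J\to0$. Hence, uniformly over $h\in\mathbb H$,
\begin{equation}\label{eq:norm}
\Pw^w[(1-D)h^2]+\lambda\|h\|_{\mathbb H}^2=\{1+o_P(1)\}\|h\|_\lambda^2 .
\end{equation}
Let $m_\lambda$ and $\omega_\lambda$ attain $A_J(m_0)$ and $A_J(\omega_0)$. Their first-order conditions are
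\begin{equation}\label{eq:foc}
P_0[(1-D)(\Delta Y-m_\lambda)h]=\lambda\langle m_\lambda,h\rangle_{\mathbb H},\qquad P_0[Dh]=\langle\omega_\lambda,h\rangle_\lambda .
\end{equation}
Since $\|\omega_\lambda\|_\lambda=\|\omega_0\|+o(1)$, part (ii) follows from \eqref{eq:moment} with $r=D$, \eqref{eq:norm} and \eqref{eq:foc}.

For (i), put $g=m^w-m_\lambda$. The first-order condition for $m^w$ gives, for all $h\in\mathbb H$,
\[
\langle g,h\rangle_\lambda+(\Pw^w-P_0)[(1-D)gh]=(\Pw^w-P_0)[(1-D)(\Delta Y-m_\lambda)h].
\]
Taking $h=g$ and using \eqref{eq:moment} and \eqref{eq:norm} shows that $\|g\|_\lambda=O_P(\sqrt{d_J/J})$. Now take $h=\omega_\lambda$, and apply \eqref{eq:moment} with $r=(1-D)\omega_\lambda$ and with $r=D$. This gives
\[
\Pw^{w'}[Dg]=(\Pw^w-P_0)[(1-D)(\Delta Y-m_\lambda)\omega_\lambda]+O_P(d_J/J).
\]
The difference between $(\Delta Y-m_\lambda)\omega_\lambda$ and $(\Delta Y-m_0)\omega_0$ is
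\[
(\Delta Y-m_0)(\omega_\lambda-\omega_0)+(m_0-m_\lambda)\omega_0+(m_0-m_\lambda)(\omega_\lambda-\omega_0).
\]
After multiplication by $1-D$, the first two terms tend to zero in $L^2$, and the third is $o(J^{-1/2})$ in $L^1$. Therefore $\Pw^{w'}[Dg]=\bar\pi J^{-1}\sum_jw_j\psi_j^0+o_P(J^{-1/2})$.

It remains to treat $m_\lambda-m_0$. By overlap, $(\Pw^{w'}-P_0)[D(m_\lambda-m_0)]=o_P(J^{-1/2})$. By \eqref{eq:foc},
\[
P_0[D(m_0-m_\lambda)]=P_0[(1-D)(\omega_0-\omega_\lambda)(m_0-m_\lambda)]+\lambda\langle m_\lambda,\omega_\lambda\rangle_{\mathbb H}.
\]
By the Cauchy--Schwarz inequality, this is at most $A_J(m_0)A_J(\omega_0)=o(J^{-1/2})$ in absolute value.
\end{proof}

\end{document}
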